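# Limits of Trajectories of Monotone Semidefinite Complementarity Problems without Strict Complementarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shida and Shindoh proved that a bounded infeasible trajectory of a monotone semidefinite linear complementarity problem converges to an analytic center if a strictly complementary solution exists. We determine what happens without this assumption. Let $k$ be the amount by which the largest rank of $X+Y$ over the solutions falls short of the matrix order $n$. For each solvable linear problem there is an integer $\rho\le 3^k$ such that every bounded trajectory, with any positive definite weight, is analytic in $t^{1/\rho}$ at $t=0$. The resulting convergence rate $O(t^{3^{-k}})$ is attained for all $n>k\ge1$. We also identify the limit and classify the decay exponents of the eigenvalues. For nonlinear maximal monotone problems with block-scalar weights, bounded trajectories accumulate in an explicit set of approximate analytic centers. For feasible trajectories and $k\ge1$, every nonempty compact connected subset of that set is the accumulation set for some problem with the same solutions.

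**Key words** Monotone Semidefinite Complementarity Problem, Trajectory, Strict Complementarity, Convergence Rate, Ramification Index

## 1 Introduction.

Fix block sizes $n^1,\dots,n^l$ with sum $n$. Write $\mathcal S$ for the space of symmetric block-diagonal matrices with these sizes, $m$ for its dimension, and $\mathbb I$ for an identity matrix. For pairs $Z=(X,Y)$ and $Z'=(X',Y')$ in $\mathcal S\times\mathcal S$, put

$$Q(Z)=X\bullet Y=\operatorname{Tr}XY,\qquad [Z,Z']=X\bullet Y'+X'\bullet Y .$$

A pair is positive (semi)definite if both of its components are. A set $\mathcal F$ of pairs is *monotone* if $Q(Z-Z')\ge0$ for all $Z,Z'\in\mathcal F$. For a maximal monotone $\mathcal F$, the semidefinite complementarity problem is

$$\textbf{SDCP}\qquad\text{Find } Z\in\mathcal F\ \text{ with }\ Z\succeq O,\quad Q(Z)=0. \tag{1}$$

It is called an SDLCP when $\mathcal F$ is affine. Its solution set is $\mathcal F^*$. If $\mathcal F^*\ne\emptyset$, its *defect* is

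$$k=n-\max\{\operatorname{rank}(X+Y):(X,Y)\in\mathcal F^*\}.$$

Strict complementarity means $k=0$.

Given a *weight* $W\in\mathcal S$, $W\succ O$, and a *residual* $B\in\mathcal S\times\mathcal S$, a *center* at $t>0$ is a solution of

$$Z(t)\in\mathcal F+tB,\qquad Z(t)\succ O,\qquad X(t)Y(t)+Y(t)X(t)=2tW. \tag{2}$$

A *trajectory* is a family of centers defined on some interval $0<t\le t_0$. It is *feasible* if $B=O$. For a *block-scalar* weight $A=\operatorname{diag}\{a^1\mathbb I,\dots,a^l\mathbb I\}$, the last equation reads $XY=tA$. This gives the trajectory with a linear continuation of Shida and Shindoh [14].

Their main result [14, Theorem 4.1] says that, for an SDLCP with $k=0$, a bounded trajectory with a block-scalar weight converges to a weighted and tilted analytic center of $\mathcal F^*$. Preiß and Stoer [12] later proved analyticity at $t=0$ for all weights, again for $k=0$. For diagonal matrices and any $k$, Stoer and Wechs [17] proved analyticity in $\sqrt t$.

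For matrices and $k>0$, the literature concentrates on semidefinite programs (SDPs), whose optimality conditions are special SDLCPs. Halická, de Klerk and Roos [7] showed that the central path converges, though not always to the analytic center. Partial descriptions of the limit are in [5, 8, 16]. For an SDP with $p$ constraints, Basu and Mohammad-Nezhad obtained the rate $O(t^{1/\gamma})$ with $\gamma=2^{O(p+n^2)}$ [2]. They also proved analyticity in $t^{1/\rho}$ with $\rho=2^{O(p^2+n^2p+n^4)}$ [3], answering a question of [12] for SDPs. Recently, Mohammad-Nezhad, Sampourmahani and Terlaky [10] found a common $\rho$ for the feasible SDP trajectories with $\|W-\mathbb I\|_F\le\beta<1$. Their theorem does not assert joint analyticity in the weight.

We prove three results.

- **Nonlinear problems (Theorem 2.1).** For block-scalar weights, we describe exactly the possible accumulation sets of bounded feasible trajectories in terms of $\mathcal F^*$.
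- **Exponents (Theorem 3.1).** All bounded trajectories of an SDLCP share the same eigenvalue decay exponents. A midpoint condition characterizes the exponent vectors that occur.
- **Convergence (Theorem 4.1, the main result).** All bounded trajectories of an SDLCP are analytic in $t^{1/\rho}$, jointly with $W$ and $B$, for one $\rho\le3^k$. The limit solves an explicit algebraic system. The worst-case rate over SDLCPs of order $n>k\ge 1$ and defect $k$ is exactly $t^{3^{-k}}$.

The upper bounds apply in particular to SDPs. We claim their sharpness for the class of SDLCPs, not for that subclass.

We use the following known facts.

**(F1)** A monotone set is maximal if and only if $(X,Y)\mapsto X+Y$ maps it onto $\mathcal S$, and it is then closed [9]. In particular, a monotone affine set is maximal if and only if it has dimension $m$.

**(F2)** If $\mathcal F$ is affine and $\mathcal F+tB$ contains a positive definite pair, then (2) has exactly one solution for each $W\succ O$ (Monteiro and Pang [11]). To deduce the block version from the one-block version, require the off-diagonal blocks of $X$ to vanish and leave those of $Y$ free. By uniqueness, the center is invariant under conjugation by $\operatorname{diag}\{\pm\mathbb I,\dots,\pm\mathbb I\}$, so it is block-diagonal.

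**(F3)** A semialgebraic function on $(0,t_0]$ has a convergent Puiseux expansion at $0$ [4].

**(F4)** If $\mathcal F^*\neq\emptyset$, it is closed and convex. After a blockwise orthogonal change of basis, the indices split into sets $J,K,I$ with $|K|=k$ such that every solution has $X$ supported on $J\times J$ and $Y$ supported on $I\times I$. Some solution has principal submatrices $X_J\succ O$ and $Y_I\succ O$. If $\mathcal F$ contains a positive definite pair, $\mathcal F^*$ is nonempty and compact [14, Theorem 3.1].

Throughout, $c$ denotes a positive constant that may change from line to line. Monotonicity is mostly used in the following form: if $Z\in\mathcal F+tB$ and $Z'\in\mathcal F+tB'$, then

$$[Z,Z']\le Q(Z)+Q(Z')-t[B-B',Z-Z']+t^2Q(B-B'). \tag{3}$$

## 2 Trajectories of Nonlinear Problems.

In this section $\mathcal F$ is any maximal monotone set and the weight $A$ is block-scalar. Two centers $Z,Z'$ at the same $t$ satisfy

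$$0\le Q(Z-Z')=-t\operatorname{Tr}A(R+R^{-1}-2\mathbb I),\qquad R=X^{-1/2}X'X^{-1/2},$$

so they coincide. Since $\mathcal F$ is closed, a bounded trajectory is therefore continuous, and its accumulation points as $t\to0$ are solutions.

Take the partition in (F4) and put $\kappa=\operatorname{Tr}A_K$. Let $\mathcal E_0$ be the space of pairs with $X$ supported on $J\times J$ and $Y$ on $I\times I$. Let $\mathcal U\subset\mathcal E_0$ be the set where $X_J\succ O$ and $Y_I\succ O$. The objective in [14, Theorem 4.1] is the strictly concave function

$$\varphi(Z)=\sum_{q=1}^l a^q\left(\log\det X^q_J+\log\det Y^q_I\right)-[B,Z],\qquad Z\in\mathcal U .$$

With $h(Z,Z')=\operatorname{Tr}(A_JX_J^{-1}X'_J)+\operatorname{Tr}(A_IY_I^{-1}Y'_I)$, its derivative is given by

$$g(Z,Z'):=D\varphi(Z)(Z'-Z)=h(Z,Z')-\operatorname{Tr}A+\kappa-[B,Z'-Z].$$

For a convex set $\mathcal C\subset\mathcal E_0$, define

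$$\Gamma(\mathcal C)=\{Z\in\mathcal C\cap\mathcal U:\ g(Z,Z')\le\kappa\ \text{ for every }Z'\in\mathcal C\}.$$

**Theorem 2.1.**

(i) *The accumulation set of a bounded trajectory is a nonempty compact connected subset of $\Gamma(\mathcal F^*)$.*

(ii) *Let $B=O$, and fix $A$ and a partition with $K\ne\emptyset$. Let $\mathcal C\subset\mathcal E_0$ be a compact convex set of positive semidefinite pairs that meets $\mathcal U$. Every nonempty compact connected $\Omega\subset\Gamma(\mathcal C)$ is the accumulation set of the bounded feasible trajectory of some maximal monotone $\mathcal F$ with $\mathcal F^*=\mathcal C$.*

When $k=0$, the only point of $\Gamma(\mathcal F^*)$ is the maximizer of $\varphi$, so (i) contains the theorem of Shida and Shindoh. The proof of (i) is essentially their argument; the new part is the converse. Oscillating central paths of smooth convex programs were constructed by Gilbert, Gonzaga and Karas [6]. Part (ii) prescribes the accumulation set, but makes no smoothness claim about $\mathcal F$.

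*Proof of Theorem 2.1:*

**Part (i).** The topological assertions hold for any bounded continuous curve. Let $Z'\in\mathcal F^*$. The Schur complement formula gives $Y(t)_J\succeq tA_JX(t)_J^{-1}$ and $X(t)_I\succeq tA_IY(t)_I^{-1}$. Together with (3) for $B'=O$, this yields

$$h(Z(t),Z')\le t^{-1}[Z(t),Z']\le\operatorname{Tr}A+[B,Z'-Z(t)]+tQ(B).$$

Taking $Z'\in\mathcal U$ shows that $X(t)_J^{-1}$ and $Y(t)_I^{-1}$ are bounded. Hence every accumulation point $\bar Z$ lies in $\mathcal U$. Passing to the limit gives $g(\bar Z,Z')\le\kappa$ for all $Z'\in\mathcal F^*$.

**Part (ii).** Let $Z^\circ$ maximize $\varphi$ on $\mathcal C\cap\mathcal U$. Then $g(Z^\circ,Z')\le0$ for $Z'\in\mathcal C$. Each function $g(\cdot,Z')$ is convex. Thus the compact convex hull $\Delta$ of $\Omega\cup\{Z^\circ\}$ lies in $\Gamma(\mathcal C)$.

There is a 1-Lipschitz curve $\omega:[0,\infty)\to\Delta$ whose accumulation set at infinity is $\Omega$. Indeed, by connectedness we can choose, for each $j$, a finite chain in $\Omega$ with steps at most $1/j$ that passes within $1/j$ of every point of $\Omega$. Start each chain where the previous one ends, and traverse each step along a segment in unit time.

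For small $t$, put $u=\log(1/t)$ and

$$p(t)=(1-u^{-1/2})\,\omega(\log u)+u^{-1/2}Z^\circ .$$

This curve has accumulation set $\Omega$. For $Z'\in\mathcal C$ and $0<\theta<1$, it satisfies

$$g(p(t),Z')\le(1-u^{-1/2})\kappa,\qquad \|p(\theta t)-p(t)\|\le\frac cu\log\frac1\theta\le\frac{c(1-\theta)}{u\sqrt\theta}. \tag{4}$$

Let $p_J$ and $p_I$ be the two positive definite blocks of $p(t)$. In the index order $J,K,I$, define

$$X(t)=\operatorname{diag}\{p_J,\ (tA_K)^{1/2},\ tA_Ip_I^{-1}\},\qquad Y(t)=tAX(t)^{-1}.$$

The curve $Z(t)$ is bounded and has accumulation set $\Omega$. We claim that its image is monotone for small $t$. Writing $p=p(t)$ and $p'=p(\theta t)$, direct expansion gives

$$t^{-1}Q\big(Z(t)-Z(\theta t)\big)=\kappa(1-\sqrt\theta)^2-g(p,p')-\theta g(p',p). \tag{5}$$

If $\theta\le1/(4u)$, then (4) bounds the right side below by $\kappa(u^{-1/2}-2\sqrt\theta)\ge0$.

Suppose $\theta>1/(4u)$. Smoothness of $\varphi$ on $\Delta$ and (4) give

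$$\begin{aligned}g(p,p')+\theta g(p',p)&=(1-\theta)g(p,p')+\theta\big(g(p,p')+g(p',p)\big)\\&\le c(1-\theta)\|p-p'\|+c\theta\|p-p'\|^2\le c\,u^{-1/2}(1-\theta)^2 .\end{aligned}$$

Since $(1-\sqrt\theta)^2\ge(1-\theta)^2/4$, expression (5) is nonnegative for all $t\le t_0$ if $t_0$ is small. This proves the claim.

To control the solution set, let $\mathcal E_1$ be obtained from $\mathcal E_0$ by exchanging the two components, and put

$$\mathcal N=\{Z+H:\ Z\in\mathcal C,\ H\in\mathcal E_1,\ [H,Z'-Z]\le0\ \text{ for all }Z'\in\mathcal C\}.$$

The form $Q$ vanishes on $\mathcal E_0$ and on $\mathcal E_1$. So for two points of $\mathcal N$ we have $Q(Z+H-Z'-H')=[Z-Z',H-H']\ge0$. Moreover,

$$Q(Z(t)-Z-H)=t\big(\kappa-g(p(t),Z)\big)-[H,p(t)-Z]\ge0 .$$

By Zorn's lemma, some maximal monotone $\mathcal F$ contains $\mathcal N$ and all $Z(t)$ with $t\le t_0$. Its feasible trajectory is $Z(t)$, and $\mathcal C\subset\mathcal F^*$.

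Conversely, let $\hat Z\in\mathcal F^*$. By (3), $[Z(t),\hat Z]\le t\operatorname{Tr}A$. The $K$ and $I$ blocks of $Y(t)$, and the $J$ and $K$ blocks of $X(t)$, are at least $c\sqrt t\,\mathbb I$. Letting $t\to0$ gives $\hat Z\in\mathcal E_0$. Let $Z$ be the point of $\mathcal C$ nearest to $\hat Z$, and let $H$ be $\hat Z-Z$ with its components exchanged. Then $Z+H\in\mathcal N$, so

$$0\le Q(\hat Z-Z-H)=-\|\hat Z-Z\|^2 .$$

Hence $\hat Z\in\mathcal C$. ∎

**Corollary 2.2.** *Fix $A$, a partition $J,K,I$, and a set $\mathcal C$ as in Theorem 2.1 (ii), now allowing $K=\emptyset$. The bounded feasible trajectories of all SDCPs with solution set $\mathcal C$ converge if and only if $K=\emptyset$ or $\mathcal C$ is a single point.*

*Proof:* Sufficiency follows from (i). In the remaining case, $\kappa>0$ and continuity show that $\Gamma(\mathcal C)$ contains a nondegenerate segment starting at $Z^\circ$. Apply (ii) to this segment. ∎

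## 3 Exponents of Semidefinite Linear Complementarity Problems.

From now on $\mathcal F$ is affine and the weight is arbitrary. Trajectories are then semialgebraic by (F2).

A *frame* consists of an orthonormal basis for each block and a rational vector $\alpha\in[0,1]^n$. We write all data in that basis and arrange $\alpha$ increasingly within each block. With $D=\operatorname{diag}\{t^{\alpha_i/2}\}$, define

$$T_t(M,N)=(DMD,\ tD^{-1}ND^{-1}).$$

Give $M_{ij}$ the *degree* $(\alpha_i+\alpha_j)/2$, and give $N_{ij}$ the degree $1-(\alpha_i+\alpha_j)/2$. Let $\mathcal E_s$ be the space of pairs supported on entries of degree $s$, and let $V_s$ be the $\mathcal E_s$-component of a pair $V$. Then

$$T_tV=\sum_s t^sV_s,\qquad Q(T_tV)=tQ(V),\qquad [\mathcal E_s,\mathcal E_{s'}]=0\ \text{ unless }s+s'=1 .$$

**Theorem 3.1.**

(i) *Every solvable SDLCP has a frame in which $T_t^{-1}Z(t)$ converges to a positive definite pair for every bounded trajectory. Thus the eigenvalues of $X(t)$ have exact orders $t^{\alpha_i}$, and $\alpha$ depends only on $\mathcal F$. In (F4) one may take $J=\{i:\alpha_i=0\}$ and $I=\{i:\alpha_i=1\}$.*

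(ii) *A vector $\alpha\in[0,1]^n$, ordered within blocks, is the exponent vector of a solvable SDLCP in $\mathcal S$ if and only if it satisfies the following condition.*

> **(M)** *For each $i$ with $\alpha_i\notin\{0,\frac12,1\}$, there are indices $j,j'$ in a common block such that $\alpha_j\ne\alpha_{j'}$ and $\frac12(\alpha_j+\alpha_{j'})\in\{\alpha_i,\,1-\alpha_i\}$.*

Condition (M) is a reflected form of Reznick's mediated sets [13]. Midpoint relations also describe tropical spectrahedra [1]. The alternative $1-\alpha_i$ is what produces powers of three below.

Three lemmas prepare the proof.

**Lemma 3.2.** *Let $X(t)\succ O$ be semialgebraic, with $-cX\preceq t\dot X\preceq cX$ for small $t>0$. There are an orthonormal basis and rational numbers $\alpha_i$ such that, in that basis, $D^{-1}X(t)D^{-1}$ converges to a positive definite matrix.*

*Proof:* For $v\ne0$, let $\alpha(v)$ be the leading exponent of $v^\top X(t)v$. By the triangle inequality, the sets $\{0\}\cup\{v:\alpha(v)\ge a\}$ are nested subspaces. Choose an orthonormal basis adapted to this flag, and let $\alpha_i$ be the value of $\alpha(\cdot)$ at the $i$-th basis vector. Any nonzero combination $v$ of basis vectors with $\alpha_i=a$ then has $\alpha(v)=a$.

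The matrix $M(t)=D^{-1}X(t)D^{-1}\succ O$ has bounded diagonal. By (F3), $M(t)\to M\succeq O$ and $t\dot M(t)\to O$. Put $\Lambda=\operatorname{diag}\{\alpha_i/2\}$. In the limit, the hypothesis gives

$$H:=cM+\Lambda M+M\Lambda\succeq O .$$

If $Mv=0$, then $v^\top Hv=0$, so $0=Hv=M\Lambda v$. Thus $\ker M$ is invariant under $\Lambda$. If it were nonzero, it would contain an eigenvector $v$ of $\Lambda$, with eigenvalue $a/2$, say. But $\alpha(v)=a$, so $v^\top Mv=\lim t^{-a}v^\top X(t)v>0$, a contradiction. ∎

**Lemma 3.3.** *Fix a frame. Suppose that $Z'(t)\in\mathcal F+tB'$ for small $t$, and that $V'(t)=T_t^{-1}Z'(t)$ converges to a positive definite pair. Then so does $V(t)=T_t^{-1}Z(t)$, for every bounded trajectory $Z(t)$.*

*Proof:* The curve $Z'(t)$ is bounded, and both $Q(Z'(t))$ and $Q(Z(t))$ are $O(t)$. By (3),

$$[V(t),V'(t)]=t^{-1}[Z(t),Z'(t)]=O(1).$$

Hence the positive definite pair $V(t)=(M(t),N(t))$ is bounded, and it converges by (F3). The matrix $M(t)N(t)$ is similar to $X(t)Y(t)/t$, whose eigenvalues are real. For a unit eigenvector $v$ of the latter, (2) shows that the eigenvalue equals $v^\top Wv$. Therefore $\det M(t)\det N(t)\ge\lambda_{\min}(W)^n$, and the limit is positive definite. ∎

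**Lemma 3.4.** *Suppose that $\alpha\in[0,1]^n$ satisfies (M) and has $k$ entries in $(0,1)$. Then $\alpha$ is rational, and its least common denominator $\rho$ satisfies $\rho\le3^k$ and $\rho\le\max\{2,3^{n-1}\}$.*

*Proof:* Let $\beta_1<\dots<\beta_r$ be the distinct values of $\min\{\alpha_i,1-\alpha_i\}$ in $(0,\frac12)$. Apply (M), reflecting the two exponents about $\frac12$ if necessary. For each $h$ we obtain

$$2\beta_h=\gamma+\gamma',\qquad \gamma<\beta_h<\gamma',\qquad \gamma,\gamma'\in\{\alpha_i\}_i\cup\{1-\alpha_i\}_i .$$

Here $\gamma\in\{0,\beta_1,\dots,\beta_{h-1}\}$, while $\gamma'$ is $\frac12$ or has the form $\beta_j$ or $1-\beta_j$. These equations form a system

$$(2\mathbb I-R-R')\beta=d .$$

The matrix $R$ is strictly lower triangular. Each row of $R$ and of $R'$ has at most one nonzero entry, equal to $\pm1$. The vector $2d$ is integral, and $d$ itself is integral if no $\alpha_i$ equals $\frac12$.

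For $\Sigma\subset\{1,\dots,r\}$, let $R_\Sigma$ take its rows in $\Sigma$ from $R'$ and its other rows from $R$. By multilinearity,

$$\det(2\mathbb I-R-R')=\sum_\Sigma\det(\mathbb I-R_\Sigma).$$

The directed graph of $R_\Sigma$ has out-degrees at most one, so its cycles are disjoint. Consequently $\det(\mathbb I-R_\Sigma)$ is a product with one factor $0$ or $2$ for each cycle. Every cycle meets $\Sigma$, because $R$ is strictly triangular. Thus each term lies between $0$ and $2^{|\Sigma|}$, and the term for $\Sigma=\emptyset$ equals $1$. Hence

$$1\le\det(2\mathbb I-R-R')\le\sum_\Sigma2^{|\Sigma|}=3^r .$$

Now apply Cramer's rule. If no $\alpha_i$ equals $\frac12$, then $r\le k$ and $\rho\le3^r$. Otherwise $r\le k-1$ and $\rho\le2\cdot3^r$. In both cases $\rho\le3^k$.

Finally, suppose $k=n$. Then no value of $\gamma$ is available for $h=1$, so $r=0$ and $\rho=2$. ∎

*Proof of Theorem 3.1:*

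**Part (i).** Fix $Z_0\in\mathcal F^*$ and write $\mathcal F=Z_0+\mathcal L$. Take $W=\mathbb I$ and $B=(\mathbb I,\mathbb I)$. Since $Z_0+tB\succ O$, the trajectory exists by (F2). Inequality (3) with $Z'=Z_0$ and $B'=O$ gives

$$\operatorname{Tr}X(t)+\operatorname{Tr}Y(t)\le n+[B,Z_0]+tn .$$

So this trajectory is bounded, and $c^{-1}t\,\mathbb I\preceq X(t)\preceq c\,\mathbb I$.

For small $t$, put $U=X^{-1/2}(t\dot X)X^{-1/2}$. Differentiating $Y=tX^{-1}$ and using $\dot Z-B\in\mathcal L$, we get

$$0\le tQ(\dot Z-B)=(U-Y)\bullet(\mathbb I-U-X).$$

Thus $U$ is bounded, and Lemma 3.2 applies to each block. The resulting exponents lie in $[0,1]$, and $T_t^{-1}Z(t)=(M(t),M(t)^{-1})$ has a positive definite limit $V$. Lemma 3.3 extends this convergence to all bounded trajectories.

For any solution $\hat Z$, (3) gives $[Z(t),\hat Z]=O(t)$. Since $X(t)\succeq cD^2$ and $Y(t)\succeq ctD^{-2}$, it follows that

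$$\sum_i t^{1-\alpha_i}\hat X_{ii}+\sum_i t^{\alpha_i}\hat Y_{ii}=O(t).$$

Hence $\hat X_{ii}=0$ if $\alpha_i>0$, and $\hat Y_{ii}=0$ if $\alpha_i<1$. The solution $\lim Z(t)=V_0$ is positive definite on the two remaining blocks. This identifies $J$ and $I$, and shows that $\mathcal F^*\subset\mathcal E_0$.

**Part (ii), necessity.** The *leading part* of a nonzero $\ell\in\mathcal L$ is its nonzero component of largest degree. Let $\mathcal L^0$ be the span of all leading parts. It is the direct sum of its intersections with the spaces $\mathcal E_s$.

Gaussian elimination in order of decreasing degree gives a basis $\ell^1,\dots,\ell^m$ of $\mathcal L$ whose leading parts form a basis of $\mathcal L^0$. Let their degrees be $s_1,\dots,s_m$, and put

$$\ell^j(t)=t^{s_j}T_t^{-1}\ell^j=\sum_{s\le s_j}t^{s_j-s}\ell^j_s,\qquad b(t)=\sum_st^{1-s}B_s .$$

Since $T_tZ_0=Z_0$, for any residual $B$ we have

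$$T_tV\in\mathcal F+tB\iff V=Z_0+b(t)+\sum_{j=1}^m\xi_j\ell^j(t)\ \text{ for some }\xi\in\mathbb R^m. \tag{6}$$

The subspaces $T_t^{-1}\mathcal L$ are monotone and converge to $\mathcal L^0$, so $\mathcal L^0$ is monotone. The $\ell^j(0)$ are independent. Therefore the limit $V=(M,N)$ of a rescaled bounded trajectory satisfies

$$V\in Z_0+B_1+\mathcal L^0, \tag{7}$$

where $B_1$ is the component of $B$ of degree one. In particular, $V_s\in\mathcal L^0$ for $0<s<1$.

Let $s=\alpha_i\notin\{0,\frac12,1\}$. For every real $\lambda$,

$$0\le Q(\lambda V_s+V_{1-s})=\lambda[V_s,V_{1-s}].$$

Hence

$$0=[V_s,V_{1-s}]=\sum_{(j,j'):\ (\alpha_j+\alpha_{j'})/2\in\{s,1-s\}}M_{jj'}N_{jj'}. \tag{8}$$

Let $G=\{j:\alpha_j=s\}$ and $G'=\{j:\alpha_j=1-s\}$. The terms with $\alpha_j=\alpha_{j'}$ add up to $M_G\bullet N_G+M_{G'}\bullet N_{G'}>0$. So some term with $\alpha_j\ne\alpha_{j'}$ is nonzero, and its indices lie in a common block. This is (M).

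**Part (ii), sufficiency.** By Lemma 3.4, $\alpha$ is rational, so it defines a frame in the standard basis. For each $\beta_h$ in the proof of that lemma, choose a pair $\{j_h,j'_h\}$ supplied by (M). These pairs are distinct. For $\lambda>0$, define positive numbers $d_i$ and $w_h$ by

$$d_i=\exp\big(\lambda(\alpha_i-\tfrac12)^2\big),\qquad 2w_h^2=\sum_{i:\ \alpha_i\in\{\beta_h,1-\beta_h\}}d_i^2 .$$

Let $M$ and $N$ both have diagonal $(d_i)$. In the positions $(j_h,j'_h)$ and $(j'_h,j_h)$, give $M$ the entry $w_h$ and $N$ the entry $-w_h$. Set all other entries to zero. Since

$$\frac{w_h^2}{d_{j_h}d_{j'_h}}\le n\exp\big(-\lambda(\alpha_{j_h}-\alpha_{j'_h})^2/2\big),$$

the pair $V=(M,N)$ is positive definite for large $\lambda$.

By construction, (8) holds for all $s\in(0,\frac12)$, and $Q(V_{1/2})\ge0$. Thus the span of the $V_s$ with $0<s<1$ is monotone. On this span, $X+Y\mapsto X-Y$ is a well-defined linear contraction. Extending it by zero on the orthogonal complement of its domain gives an $m$-dimensional monotone subspace $\mathcal L$ containing the span.

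Put $\mathcal F=V_0+\mathcal L$. Then $V_0$ is a solution, and $T_tV\in\mathcal F+tV_1$ for all $t>0$. By Lemma 3.3, this problem has exponent vector $\alpha$. ∎

## 4 Convergence of Trajectories without Strict Complementarity.

We keep the frame of Theorem 3.1, the solution $Z_0$, and the space $\mathcal L^0$. The *limit system* for $V=(M,N)$ is

$$\begin{aligned}&V\in Z_0+B_1+\mathcal L^0,\qquad V\succ O,\\&(MN)_{ij}=0\quad\text{if }\alpha_i<\alpha_j,\\&(MN+NM)_{ij}=2W_{ij}\quad\text{if }\alpha_i=\alpha_j .\end{aligned} \tag{9}$$

**Theorem 4.1.** *Consider a solvable SDLCP with defect $k$, and let $\rho$ be the least common denominator of its exponents. Let $Z(t)$ be any bounded trajectory, with weight $W\succ O$ and residual $B$.*

(i) *System (9) has a unique solution $V=(M,N)$. The trajectory converges to the solution $Z^*=V_0$ of maximal rank, whose nonzero blocks are $M_J$ and $N_I$.*

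(ii) *The center at $t=\sigma^\rho$ extends to a jointly real analytic function of $\sigma$, the weight and the residual near $(0,W,B)$. If $Z(\sigma^{\rho'})$ extends analytically to $\sigma=0$ for a positive integer $\rho'$, then $\rho$ divides $\rho'$.*

(iii) *We have $\rho\le3^k$ and $\rho\le\max\{2,3^{n-1}\}$. Consequently,*

$$\|Z(t)-Z^*\|=O(t^{1/\rho})=O\big(t^{3^{-k}}\big).$$

(iv) *For all $n>k\ge1$, there is an SDLCP of order $n$ and defect $k$, with suitable block sizes, that has $\rho=3^k$ and a bounded trajectory with $W=\mathbb I$ and $\|Z(t)-Z^*\|=\Theta(t^{3^{-k}})$. If $n\ge k+2$, this trajectory can be taken feasible.*

For $k=0$ we recover analyticity in $t$, as in [12]. If all blocks have order one, (M) forces $\alpha_i\in\{0,\frac12,1\}$, and we recover analyticity in $\sqrt t$, as in [17].

Rescaling followed by the implicit function theorem is the approach of [12, 17], where the scales are known beforehand. Theorem 3.1 supplies the scales in general. The remaining ingredient is the nonsingularity of the limiting Jacobian.

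**Lemma 4.2.** *Let $M,N\succ O$ be partitioned conformally. Suppose that $MN$ is block lower triangular and that its diagonal blocks have positive definite symmetric parts. Let $\Delta M,\Delta N$ be symmetric and not both zero. If $\Delta M\,N+M\,\Delta N$ is block lower triangular with skew-symmetric diagonal blocks, then $\Delta M\bullet\Delta N<0$.*

*Proof:* See Appendix. ∎

*Proof of Theorem 4.1:*

**Parts (i) and (ii).** Put $t=\tau^{2\rho}$. Every degree is a multiple of $1/(2\rho)$, so $T_t$, $b(t)$ and $\ell^j(t)$ are polynomials in $\tau$. We use these polynomials for negative $\tau$ as well, and write $T(\tau)$ for the first of them. For real $\tau\ne0$, the map $T(\tau)$ has its original form with $D=\operatorname{diag}\{\tau^{\rho\alpha_i}\}$. It therefore preserves positive definiteness, and (6) remains valid.

If $(X,Y)=T(\tau)(M,N)$, then $XY=tDMND^{-1}$. Thus, for $\tau\ne0$, the equation $XY+YX=2tW$ is equivalent to

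$$(MN)_{ij}+\tau^{2\rho(\alpha_j-\alpha_i)}(MN)_{ji}=2\tau^{\rho(\alpha_j-\alpha_i)}W_{ij}\qquad(i\le j\text{ in a common block}), \tag{10}$$

where $\tau^0=1$. Substituting (6) into (10) gives $m$ equations in $\xi\in\mathbb R^m$, polynomial in $(\xi,\tau,W,B)$. At $\tau=0$ they are the equations of (9). By Theorem 3.1 and (7), $\lim T_t^{-1}Z(t)$ solves (9).

Let $V$ be any solution of (9). A nonzero vector in the kernel of the Jacobian with respect to $\xi$ gives a nonzero $(\Delta M,\Delta N)\in\mathcal L^0$. Partition each block according to the values of $\alpha_i$. Lemma 4.2, applied blockwise, gives $\Delta M\bullet\Delta N<0$. This contradicts the monotonicity of $\mathcal L^0$, so the Jacobian is nonsingular.

The implicit function theorem now gives a positive definite analytic solution $V(\tau,W',B')$ near $(0,W,B)$, whose value at that point is $V$. For small $\tau\ne0$ of either sign,

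$$\Phi(\tau,W',B'):=T(\tau)V(\tau,W',B')$$

is a center at $t=\tau^{2\rho}$. By (F2), it is the only one.

It follows that $V=\lim T_t^{-1}Z(t)$. Hence (9) has a unique solution and $Z(t)\to V_0$, which proves (i). It also follows that $\Phi$ is even in $\tau$. So $\Phi$ is analytic in $(\sigma,W',B')$ with $\sigma=\tau^2$, and $t=\sigma^\rho$.

Finally, $X_{ii}(t)\sim M_{ii}t^{\alpha_i}$ with $M_{ii}>0$. If $Z(\sigma^{\rho'})$ is analytic at $0$, every $\rho'\alpha_i$ is therefore an integer. This proves (ii).

**Part (iii).** By Theorem 3.1, $\alpha$ satisfies (M) and has exactly $k$ entries in $(0,1)$. Apply Lemma 3.4 and part (ii).

**Part (iv)** is proved in Section 5. ∎

**Remark 4.3.** The limit can be certified without following the trajectory. Take any frame and any $Z_0\in\mathcal F\cap\mathcal E_0$, and compute $\mathcal L^0$ by Gaussian elimination. If (9) has a solution $V$, the implicit function argument above shows that the trajectory exists for small $t$ and converges to $V_0$.

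## 5 The Slowest Trajectories.

Fix $k\ge1$, and take a single block with indices $0,\dots,k$. Write $x_i=X_{ii}$, $y_i=Y_{ii}$, $u_i=X_{i-1,i}$ and $v_i=Y_{i-1,i}$. Put $(\epsilon,\epsilon')=(1,0)$ if $k$ is odd, and $(\epsilon,\epsilon')=(0,2)$ if $k$ is even.

Let $\mathcal F$ consist of the pairs in which $X$ is tridiagonal and

$$\begin{aligned}&y_0=0,\\&y_i=2u_i,&&v_i=-x_i\qquad(1\le i<k),\\&y_k=2u_k+\epsilon x_k,&&v_k=-x_k+\epsilon'u_k .\end{aligned} \tag{11}$$

The other entries of $Y$ are free. This subspace has dimension $m$, and $Q=\epsilon x_k^2+2\epsilon'u_k^2\ge0$ on it. Hence it is maximal monotone. Take $W=\mathbb I$ and $B=(O,e_0e_0^\top)$, where $e_i$ denotes a unit vector. Along the trajectory, the first equation of (11) becomes $y_0=t$.

*Proof of Theorem 4.1 (iv):* For $\delta\in[0,1)$, put

$$f_i=k+1-i-\delta\quad(1\le i\le k),\qquad f_0=f_{k+1}=0 .$$

Given positive $y_0,\dots,y_k$, let $v_i=-\big(y_{i-1}y_if_i/(1+f_i)\big)^{1/2}$, and define $Y\succ O$ by

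$$Y^{-1}=\frac{e_0e_0^\top}{y_0}+\sum_{i=1}^k\frac{1+f_i}{y_i}\Big(e_i-\frac{v_i}{y_{i-1}}e_{i-1}\Big)\Big(e_i-\frac{v_i}{y_{i-1}}e_{i-1}\Big)^{\!\top}.$$

This $Y$ is the covariance matrix of a Gaussian Markov chain with initial variance $y_0$, regression coefficients $v_i/y_{i-1}$ and innovation variances $y_i/(1+f_i)$. Since $v_i^2/y_{i-1}+y_i/(1+f_i)=y_i$, it has the entries $y_i$ and $v_i$ in the named positions.

The matrix $X=tY^{-1}$ is tridiagonal and satisfies

$$x_iy_i=t(1+f_i+f_{i+1}),\qquad u_iv_i=-tf_i. \tag{12}$$

In particular,

$$x_iy_i+2u_iv_i=0\quad(1\le i<k),\qquad x_ky_k+2u_kv_k=t\delta. \tag{13}$$

Now set $y_0=t$ and determine $y_1,\dots,y_k$ recursively from

$$y_{i-1}y_i^3=\begin{cases}t^2(1+f_k)^3/f_k&\text{if }i=k\text{ and }k\text{ is odd},\\4t^2f_i(1+f_i)&\text{otherwise.}\end{cases} \tag{14}$$

By (12), the first case is equivalent to $v_k=-x_k$, and the second to $y_i=2u_i$. By (13), both equations of (11) then hold for $1\le i<k$. The single remaining equation is $t\delta=x_k^2$ if $k$ is odd, and $t\delta=y_k^2$ if $k$ is even.

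Recursion (14) gives

$$y_i=c_i(\delta)\,t^{(1+(-1/3)^i)/2},$$

with $c_i$ positive and continuous on $[0,1)$. So the remaining equation is

$$\delta=\psi(\delta)\,t^{3^{-k}},\qquad\psi(\delta)=\begin{cases}(2-\delta)^2/c_k(\delta)^2&k\text{ odd},\\c_k(\delta)^2&k\text{ even.}\end{cases} \tag{15}$$

As $\delta\to1$, we have $f_k\to0$, while $c_{k-1}$ has a finite positive limit. Hence $\psi(\delta)\to0$ in both cases, and $\psi$ is bounded. By the intermediate value theorem, (15) has a root $\delta(t)\in(0,1)$ for every $t>0$. Moreover, $\delta(t)\sim\psi(0)t^{3^{-k}}$ as $t\to0$.

The resulting pair satisfies (2), so it is the center. By (12),

$$x_0(t)=k+1-\delta(t),$$

and all other diagonal entries of $X(t)$ and $Y(t)$ tend to zero. Thus the trajectory is bounded and converges to $((k+1)e_0e_0^\top,O)$. This limit has maximal rank, so the defect is $k$. The distance to the limit is at least $\delta(t)$. Part (iii) then gives $\|Z(t)-Z^*\|=\Theta(t^{3^{-k}})$ and $\rho=3^k$. This settles $n=k+1$.

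For a feasible trajectory, add a scalar block $(x',y')$ and replace $y_0=0$ by

$$x_0+x'=1,\qquad y_0=y' .$$

The new affine set is again maximal monotone. Take $B=O$ and repeat the construction with $y_0=y'=t(2+f_1)$ and $x'=1/(2+f_1)$. Only the functions $c_i$ change, and now

$$x_0(t)=1-\frac1{k+2-\delta(t)} .$$

The limit has rank two, so the defect is still $k$, and the same conclusions hold with $n=k+2$. For larger $n$, append scalar blocks with $x=1$ and $y$ free. ∎

**Remark 5.1.** In the problem (11), every pair $(xe_0e_0^\top,O)$ with $x\ge0$ is a solution. All entries of the trajectory other than $x_0$ are $O(t^{1/3})$. Its distance to the solution set is therefore $O(t^{1/3})$ for every $k$, although its distance to its limit has order $t^{3^{-k}}$.

In the same problem, $\varphi=\log x-x$ is maximized at $x=1$, and $\Gamma(\mathcal F^*)$ is the interval $1\le x\le k+1$. The trajectory converges to the far endpoint. So the constant $\kappa$ in Theorem 2.1 (i) cannot be lowered even for affine problems.

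## Appendix – Proof of Lemma 4.2.

Write $M=GM'G^\top$, with $G$ unit block lower triangular and $M'$ block diagonal. Replace $M$ and $\Delta M$ by their images under $G^{-1}(\cdot)G^{-\top}$, and $N$ and $\Delta N$ by their images under $G^\top(\cdot)G$.

This preserves $\Delta M\bullet\Delta N$. It conjugates $MN$ and $\Delta M\,N+M\,\Delta N$ by $G$, which preserves their triangularity and their diagonal blocks. We may therefore assume that $M$ is block diagonal. Then $N=M^{-1}(MN)$ is both symmetric and block lower triangular, so it is block diagonal too.

For an off-diagonal block with $a<b$, the hypothesis reads $\Delta M_{ab}N_{bb}+M_{aa}\Delta N_{ab}=O$. Hence

$$\operatorname{Tr}(\Delta M_{ab}^\top\Delta N_{ab})=-\big\|M_{aa}^{-1/2}\Delta M_{ab}N_{bb}^{1/2}\big\|_F^2 .$$

This is negative unless $\Delta M_{ab}=\Delta N_{ab}=O$.

For a diagonal block we use the known computation for the Alizadeh–Haeberly–Overton direction [11, 15]. Dropping the block index, we have

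$$M\Delta N+\Delta NM=-(N\Delta M+\Delta MN).$$

Write $\Delta M=MU+UM$ with $U$ symmetric. Then

$$\Delta M\bullet\Delta N=-(NU+UN)\bullet(MU+UM)=-2\operatorname{Tr}(UMUN)-\operatorname{Tr}\big(U^2(MN+NM)\big).$$

This is negative unless $U=O$. In that case $\Delta M=O$, and the equation above forces $\Delta N=O$. Summing over all blocks proves the lemma. ∎
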